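# A Short Proof of Non-Inclusion of Certain Functions in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs, in slightly stronger form, of two non-inclusion theorems of Karvonen. If a kernel is bounded along a sequence of points and decays to zero at every fixed non-zero lag of the sequence, then no function in its reproducing kernel Hilbert space is bounded away from zero along that sequence. If a translation-invariant kernel on the real line is analytic near the diagonal and decays to zero, then an analytic function on the line must vanish at infinity whenever its restriction to a set with an accumulation point lies in the Hilbert space on that set. Both proofs rest on the Cauchy–Schwarz inequality, and neither uses derivatives or Fourier analysis.

## 1 Introduction

Error bounds for kernel methods usually assume that the target lies in the reproducing kernel Hilbert space (RKHS) of the kernel, so it is useful to know when simple functions do not. Steinwart et al. (2006) and Minh (2010) excluded non-zero constants and polynomials from the RKHS of the Gaussian kernel. Dette and Zhigljavsky (2021) treated many other smooth kernels by means of the moment problem.

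Karvonen (2021) found a general obstruction. His main result (Theorem 2.2 there) says that if a bounded kernel decays at every fixed non-zero lag of a sequence, then no function in the RKHS eventually has one sign and stays away from zero along the sequence. The proof applies Aronszajn's characterisation of an RKHS and shows that a quadratic form of an auxiliary kernel becomes negative. His principal application (Theorem 2.7 there) concerns analytic translation-invariant kernels on subsets of $\mathbb{R}$. It needs in addition that all functions in the RKHS be analytic, a fact due to Sun and Zhou (2008). Karvonen obtains this from the reproducing property for derivatives, a formula for the mixed derivatives of the kernel, and factorial estimates. A later version of his paper (Karvonen, 2026) keeps the quadratic form argument and derives analyticity from the Paley–Wiener theorem, assuming an exponentially decaying spectral density; see also Karvonen and Oates (2026).

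In this note we prove both theorems from one instance of the Cauchy–Schwarz inequality. With signs as coefficients, it gives the general theorem in three lines and with no sign condition (Theorem 2.1). With arbitrary coefficients, it says that a function in the RKHS of an analytic kernel acts as a bounded functional on geometric sequences. The Riesz representation theorem then supplies the power series of the function, and all estimation of derivatives disappears (Lemma 2.2). The theorem on translation-invariant kernels follows, without the assumption that the kernel be non-negative (Theorem 2.4).

The first proof is a direct form of Karvonen's: up to signs, it tests against the sum of kernel translates that is implicit in his quadratic form. The second takes a different route from the proofs described above. The origins of the ideas are recorded after each proof.

## 2 Results

Let $K \colon \Omega \times \Omega \to \mathbb{R}$ be a symmetric positive-semidefinite kernel on a set $\Omega$. Its RKHS $H_K(\Omega)$ has inner product $\langle \cdot, \cdot \rangle_K$ and norm $\|\cdot\|_K$. By construction, the functions $K(\cdot, y)$ span a dense subspace, and $f(y) = \langle f, K(\cdot, y) \rangle_K$ for all $f \in H_K(\Omega)$ and $y \in \Omega$. For any $y_1, \ldots, y_N \in \Omega$ and $a_1, \ldots, a_N \in \mathbb{R}$, the Cauchy–Schwarz inequality therefore gives

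$$
\bigg( \sum_{n=1}^N a_n f(y_n) \bigg)^2 = \bigg\langle f, \sum_{n=1}^N a_n K(\cdot, y_n) \bigg\rangle_K^2 \leq \|f\|_K^2 \sum_{n,m=1}^N a_n a_m K(y_n, y_m). \tag{2.1}
$$

This is the elementary half of Aronszajn's characterisation.

### 2.1 General Result

**Theorem 2.1.** *Let $K$ be a positive-semidefinite kernel on $\Omega$ and $(x_n)_{n=1}^\infty$ a sequence in $\Omega$ such that*

$$
C = \sup_{n \geq 1} K(x_n, x_n) < \infty \quad \text{and} \quad \lim_{i \to \infty} K(x_{i+n}, x_{i+m}) = 0 \quad \text{whenever } n \neq m. \tag{2.2}
$$

*Then $\liminf_{n \to \infty} |f(x_n)| = 0$ for every $f \in H_K(\Omega)$.*

**Proof.** Let $\alpha = \liminf_{n \to \infty} |f(x_n)|$. For $y_n = x_{i+n}$ and $a_n = \operatorname{sgn} f(y_n)$, inequality (2.1) gives

$$
\bigg( \sum_{n=1}^N |f(x_{i+n})| \bigg)^2 \leq \|f\|_K^2 \bigg( CN + \sum_{\substack{n,m \leq N \\ n \neq m}} |K(x_{i+n}, x_{i+m})| \bigg).
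$$

Letting $i \to \infty$ yields $\alpha^2 N^2 \leq \|f\|_K^2 \, CN$. As $N$ is arbitrary, $\alpha = 0$. $\square$

In particular, $f \notin H_K(\Omega)$ if, for some $\alpha > 0$, either $f(x_n) \geq \alpha$ for all large $n$ or $f(x_n) \leq -\alpha$ for all large $n$. For bounded $K$ this is Theorem 2.2 of Karvonen (2021).

That a sum of $N$ nearly orthogonal bounded vectors has norm $O(\sqrt{N})$ is a classical principle, familiar from van der Corput's lemma in Hilbert spaces (Bergelson, 1987). Dette and Zhigljavsky (2021, Lemma 2.2) express the same kind of obstruction through unbiased estimators whose variances tend to zero.

### 2.2 Analytic Functions

The next lemma replaces the derivative estimates.

**Lemma 2.2.** *Let $K$ be a positive-semidefinite kernel on $\mathbb{R}$ which is analytic, as a function of two variables, near $(p,p)$. Then every $f \in H_K(\mathbb{R})$ is analytic near $p$.*

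**Proof.** For a sufficiently small $r > 0$ we can write

$$
K(p + rs, p + rt) = \sum_{j,k=0}^\infty c_{jk} s^j t^k \quad \text{for } |s|, |t| < 1, \quad \text{where} \quad M = \sum_{j,k=0}^\infty |c_{jk}| < \infty.
$$

For $|t| < 1$, let $e(t) = (1, t, t^2, \ldots) \in \ell^2$. A finite linear combination $v = \sum_n a_n e(t_n)$ has coordinates $v_j = \sum_n a_n t_n^j$, so by (2.1),

$$
\bigg( \sum_n a_n f(p + rt_n) \bigg)^2 \leq \|f\|_K^2 \sum_{j,k=0}^\infty c_{jk} v_j v_k \leq M \|f\|_K^2 \|v\|_{\ell^2}^2 .
$$

Hence $v \mapsto \sum_n a_n f(p + rt_n)$ is a well-defined bounded linear functional on the span of the vectors $e(t)$. By the Riesz representation theorem, applied in the closure of this span, there is $b \in \ell^2$ such that

$$
f(p + rt) = \langle b, e(t) \rangle_{\ell^2} = \sum_{j=0}^\infty b_j t^j \quad \text{for } |t| < 1. \qquad \square
$$

The statement of the lemma is known, also in far more general settings (Neeb, 2011, Theorem 5.1). The proof amounts to dominating $K$ locally by a multiple of the Szegő kernel $1/(1-st)$ and using the idea of Aronszajn's inclusion theorem (Aronszajn, 1950, Section I.7). For the Gaussian kernel, Alberti et al. (2026) obtain an inclusion in a Szegő space from explicit expansions.

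To pass to a subset $\Omega$ of $\mathbb{R}$ we use, as Karvonen (2021) does, two standard facts:

1. The space $H_K(\Omega)$ consists of the restrictions to $\Omega$ of the elements of $H_K(\mathbb{R})$ (Aronszajn, 1950, Section I.5).
2. Two analytic functions on $\mathbb{R}$ are equal if they agree on a set with an accumulation point in $\mathbb{R}$ (Krantz and Parks, 2002, Corollary 1.2.7).

**Corollary 2.3.** *Let $K$ be a positive-semidefinite kernel on $\mathbb{R}$ such that every element of $H_K(\mathbb{R})$ is analytic, and let $\Omega \subset \mathbb{R}$ have an accumulation point. If $f \colon \mathbb{R} \to \mathbb{R}$ is analytic and $f|_\Omega \in H_K(\Omega)$, then $f \in H_K(\mathbb{R})$. In particular, $\liminf_{n \to \infty} |f(x_n)| = 0$ for every sequence in $\mathbb{R}$ that satisfies (2.2).*

**Proof.** By the first fact, $f$ agrees on $\Omega$ with some $g \in H_K(\mathbb{R})$. By the second, $f = g$. The last claim is then Theorem 2.1. $\square$

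This contains Theorem 2.4 of Karvonen (2021).

### 2.3 Translation-Invariant Kernels

We call $\varphi \colon [0, \infty) \to \mathbb{R}$ *analytic at the origin* if it equals a convergent power series on $[0, \rho)$ for some $\rho > 0$.

**Theorem 2.4.** *Let $K(x,y) = \varphi((x-y)^2)$ be a positive-semidefinite kernel on $\mathbb{R}$, where $\varphi$ is analytic at the origin and $\lim_{r \to \infty} \varphi(r) = 0$. Let $\Omega \subset \mathbb{R}$ have an accumulation point. If $f \colon \mathbb{R} \to \mathbb{R}$ is analytic and $f|_\Omega \in H_K(\Omega)$, then $f(x) \to 0$ as $|x| \to \infty$.*

**Proof.** Near each point $(p,p)$ the kernel is a convergent power series in $(x-y)^2$ and hence analytic. Lemma 2.2 and Corollary 2.3 give $f \in H_K(\mathbb{R})$. Thus $f$ is a limit in norm of finite linear combinations of the functions $K(\cdot, y)$, and each such combination vanishes at infinity. The convergence is uniform, because (2.1) with $N = 1$ gives $|h(x)| \leq \|h\|_K \sqrt{\varphi(0)}$ for all $h \in H_K(\mathbb{R})$ and $x \in \mathbb{R}$. Therefore $f$ vanishes at infinity. $\square$

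Theorem 2.7 of Karvonen (2021) assumes further that $\varphi$ is non-negative and analytic on all of $[0, \infty)$. It concludes that $f|_\Omega \notin H_K(\Omega)$ if $|f(x)|$ has a positive lower limit as $x \to \infty$ or as $x \to -\infty$, and so it is a special case of Theorem 2.4.

The uniform approximation argument at the end of the proof is standard (Carmeli et al., 2010, Section 2.3), and Dette and Zhigljavsky (2021, Section 1.1) pointed out its relevance to this problem. It does not use analyticity and therefore also proves Proposition 2.5 of Karvonen (2021).

## 3 Examples

Theorem 2.4 applies to the Gaussian kernel, for which $\varphi(r) = e^{-r}$, and to the inverse quadratic kernel, for which $\varphi(r) = 1/(1+r)$. It also applies to the sign-changing kernel

$$
K(x,y) = \frac{\sin(x-y)}{x-y} = \int_0^1 \cos(\omega(x-y)) \, \mathrm{d}\omega, \quad \text{for which} \quad \varphi(r) = \sum_{n=0}^\infty \frac{(-r)^n}{(2n+1)!}.
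$$

On a set with an accumulation point, the RKHSs of these three kernels contain no non-zero polynomial. Nor do they contain $\sin x$, although this function is not bounded away from zero at infinity.

Uniform approximation does not give Theorem 2.1, because under (2.2) the functions $K(\cdot, y)$ need not tend to zero along the sequence. Let $\Omega = \{1, 2, \ldots\}$, and let $K(x,y)$ equal one if $x = y$ and zero otherwise. Consider the sequence

$$
(x_n)_{n=1}^\infty = (1, \;\; 1, 2, \;\; 1, 2, 3, \;\; 1, 2, 3, 4, \;\; \ldots).
$$

A value in the $k$th block next recurs $k$ steps later, so (2.2) holds. However, $f = K(\cdot, 1) \in H_K(\Omega)$ satisfies $f(x_n) = 1$ for infinitely many $n$. In particular, the lower limit in Theorem 2.1 cannot be replaced with a limit.

## References

Alberti, G. S., Holzleitner, M., Rosasco, L., and Santacesaria, M. (2026). Kernel-based learning of analytic operators and parametric PDEs. *arXiv:2611.09612*.

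Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68(3):337–404.

Bergelson, V. (1987). Weakly mixing PET. *Ergodic Theory and Dynamical Systems*, 7(3):337–349.

Carmeli, C., De Vito, E., Toigo, A., and Umanità, V. (2010). Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 8(1):19–61.

Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. *arXiv:2101.11968*.

Karvonen, T. (2021). On non-inclusion of certain functions in reproducing kernel Hilbert spaces. *arXiv:2102.10628*, version dated February 23, 2021.

Karvonen, T. (2026). Bumps and polynomials in RKHSs of translation-invariant kernels. *arXiv:2102.10628*, version dated August 10, 2026.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. *arXiv:2608.26974*.

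Krantz, S. G. and Parks, H. R. (2002). *A Primer of Real Analytic Functions*. Birkhäuser, 2nd edition.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, 32(2):307–338.

Neeb, K.-H. (2011). On analytic vectors for unitary representations of infinite dimensional Lie groups. *Annales de l'Institut Fourier*, 61(5):1839–1874.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643.

Sun, H.-W. and Zhou, D.-X. (2008). Reproducing kernel Hilbert spaces associated with analytic translation-invariant Mercer kernels. *Journal of Fourier Analysis and Applications*, 14(1):89–101.
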